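# LAGRANGEAN DECOMPOSITION WITH SUBMODULAR, MATCHING AND SEMIDEFINITE SUBPROBLEMS: LIMITS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Abstract. — *Lagrangean decomposition can enforce exponentially many facets without writing them down, and so escapes the known lower bounds on the size of linear and semidefinite relaxations. We study decompositions with arbitrary auxiliary variables and affine copy constraints. Their subproblems may be linear programs, semidefinite programs, matching problems, or linear optimization over any submodular base polytope. Only the objective may depend on the instance. For Boolean constraint satisfaction we prove that, up to any fixed additive error, such decompositions of polynomial size have no better worst-case guarantee than a fixed level of the sum-of-squares hierarchy. Without semidefinite subproblems, the same holds for the Sherali–Adams hierarchy. Beating the ratio 7/8 for maximum 3-satisfiability by a constant requires size $2^{n^{\Omega(1)}}$. So does any constant ratio for the minimum cost generalized assignment problem or the nonmetric traveling salesman problem.*

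Keywords : Lagrangean decomposition; implicit constraints; submodular functions; matroids; b-matching; semidefinite programming; extended formulations; duality gap.

## 1. INTRODUCTION

When the constraints of an integer program fall into several well-structured groups, one may give each group its own copy of the variables and price the equations that tie the copies together. [Guignard and Kim (1987)] proved that the best bound so obtained is the optimum over the intersection of the convex hulls of the groups. They stressed that a matroid or matching subproblem brings every facet of its polytope into the bound, although none is ever written down. Copies and subproblems can be chosen in many ways, and we ask how strong the best choice can be.

For explicit formulations the corresponding question goes back to [Yannakakis (1991)]. On constraint satisfaction problems, small linear programs are no stronger than the Sherali–Adams hierarchy [Chan *et al.* (2016), Kothari, Meka and Raghavendra (2017)]. Small semidefinite programs are no stronger than the sum-of-squares hierarchy [Lee, Raghavendra and Steurer (2015), Kothari and Lin (2026)].

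These results do not settle the question for decomposition. The matching polytope has no small linear formulation [Rothvoss (2017)]. Some matroid polytopes have no small semidefinite formulation, even within a fixed factor less than two [Pelleriti and Pokutta (2026)]. A single greedy subproblem can thus do what no small explicit relaxation can. [Avis and Tiwary (2017)] obtained lower bounds in which 2-matching inequalities are free of charge, but these concern exact formulations, with the free inequalities in the original variables.

Section 2 treats linear, semidefinite, matching and submodular subproblems together, in any extended space. The constraints are fixed and only the objective varies. Some such restriction is necessary, since otherwise one inequality could state the optimal value. Theorem 8 shows that every gap of the sum-of-squares hierarchy reappears, on more variables and up to a small error, in every small decomposition. The submodular functions are arbitrary and need not even have short descriptions. The main new tool is theorem 4, an approximate Jensen inequality for base polytopes that holds for certain *signed* averages.

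Section 3 draws the consequences for constraint satisfaction, for the generalized assignment, resource constrained arborescence and symmetric traveling salesman problems, and for branch and bound.

## 2. LAGRANGEAN DECOMPOSITION WITH IMPLICIT BLOCKS

We write $[q]=\{1,\dots,q\}$, $1_S$ for the incidence vector of $S$, and $x(S)=\sum_{e\in S}x_e$. Vector inequalities are componentwise. The optimal value of a problem $(*)$ is $V(*)$, and $\sigma_P(u)=\sup\{uy\mid y\in P\}$. Expectations are uniform unless another distribution is specified.

Let $\mathcal P$ be a family of objective functions on a finite set of solutions $\xi$. A *decomposition* for $\mathcal P$ consists of:

- points $x(\xi)$ in some Euclidean space;
- affine functions $f_p$, $p\in\mathcal P$, with $f_p(x(\xi))=p(\xi)$;
- finitely many convex sets $P_j$, the *blocks*, and affine maps $C_j$ with $C_j(x(\xi))\in P_j$ for all $\xi$.

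Dualizing the copy constraints $y^j=C_j(x)$ gives

$$(LD_u)\qquad \operatorname{Sup}\Big\{f_p(x)+\sum_j u_j\big(y^j-C_j(x)\big)\ \Big|\ y^j\in P_j\ \ \forall j\Big\}.$$

For every $u$, the value $V(LD_u)$ is at least that of

$$(Q_p)\qquad \operatorname{Sup}\{f_p(x)\mid C_j(x)\in P_j\ \ \forall j\}.$$

We call $V(Q_p)$ the *bound* of the decomposition. Four kinds of blocks are allowed.

1. A *linear block* is a polyhedron. Its size is the number of its inequalities.
2. A *submodular block* is a base polytope $B=\{x\in R^E\mid x(S)\le g(S)\ \forall S,\ x(E)=g(E)\}$, where $g$ is any real submodular function with $g(\emptyset)=0$. Its size is $|E|$.
3. A *parity block* is the polyhedron $\{y\ge0\mid y(\delta(U))\ge1\text{ whenever }|U\cap T|\text{ is odd}\}$ of a graph with a specified node set $T$. It is the convex hull of the $T$-joins plus the nonnegative orthant [Edmonds and Johnson (1973)]. Its size is the number of edges.
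4. A *semidefinite block* is the cone of positive semidefinite matrices of some order. Its size is that order.

The *size* of a decomposition is the sum of the sizes of its blocks. Variables and copy constraints are not counted. Submodular blocks cover matroids, 1-trees and, after adding the coordinate $-x(E)$, polymatroids. Linear and parity blocks together cover $b$-matching polytopes [Padberg and Rao (1982)].

Optimal multipliers split the duality gap into one nonnegative *slack* per block. This is the counterpart of Yannakakis' factorization.

LEMMA 1: *Replace each semidefinite block by its smallest face containing the points $C_j(x(\xi))$. If $V(Q_p)\le c$, there are multipliers $u_j$ and a number $c_0\ge0$ such that, for all $\xi$,*

$$c-p(\xi)=c_0+\sum_j\big[\sigma_{P_j}(u_j)-u_jC_j(x(\xi))\big].\tag{2.1}$$

Proof. — The replacement does not increase $V(Q_p)$. The mean of the points $x(\xi)$ is feasible and is mapped into the relative interior of each new face. The other blocks are polyhedral. Hence $V(LD_u)=V(Q_p)$ for some $u$ [Rockafellar (1970), theorem 28.2]. Since this value is finite, $f_p-\sum_j u_jC_j$ is constant. Evaluating it at $x(\xi)$ gives (2.1) with $c_0=c-V(Q_p)$. ■

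We shall construct a linear functional that is nearly nonnegative on all four kinds of slack. The submodular blocks require most of the work.

### 2.1. Two properties of base polytopes

Write $\sigma=\sigma_B$. We use the following standard facts [Fujishige (2005)].

(a) For every chain of sets, some $x\in B$ has $x(S)=g(S)$ on the whole chain. Hence $\sigma(v)=\int_0^\infty g(\{v>t\})\,dt$ for $v\ge0$. If $0\in B$, then $g\ge0$, $g(E)=0$, and $\sigma(v)=\int_{-\infty}^\infty g(\{v>t\})\,dt\ge0$ for all $v$.

(b) Base polytopes are closed under translation, scaling, negation, products, nonempty faces, nonempty intersections with boxes, and merging elements by adding their coordinates.

(c) For $x\in B$ and $S\subseteq E$, there is $x'\in B$ with $x'(S)=g(S)$ and $\|x'-x\|_1=2(g(S)-x(S))$. One obtains it by moving as much mass as possible from $E\setminus S$ into $S$.

(d) The sets $S$ for which $x(S)$ is constant on $B$ form a Boolean algebra. Its atoms are the *components* of $B$.

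The first lemma separates the rare part $b''$ of a random vector. The saving that results pays for the average of $b''$, even when that average is biased.

LEMMA 2: *Let $0<\varepsilon,\mu<1$ and $b:[q]\to[0,1]^E$. One can write $b=b'+b''$ with $b',b''\ge0$ so that*

(i) $b'(y)\le\mu^{-1}\,\mathbb E b$ *for all* $y$;

(ii) *every coordinate of $\mathbb E b''$ is at most* $\mu^{\varepsilon/3}$;

(iii) $\sigma(\mathbb E[\omega b''])\le\mathbb E[\omega\,(\sigma(b)-\sigma(b'))]$ *for all* $\omega:[q]\to[\varepsilon,2]$.

Proof. — It suffices to treat $b(y)=1_{S(y)}$. The general case follows by integrating over the level sets $\{b(y)>t\}$, using (a) and the sublinearity of $\sigma$.

Put $\varphi=\mathbb E1_S$ and $U_t=\{\varphi\ge t\}$. Let $\tau$ be a random threshold with

$$\Pr[\tau>t]=h(t)=\min\{1,(\mu/t)^{\varepsilon/3}\}.$$

Define $b'(y)=\mathbb E_\tau1_{S(y)\cap U_\tau}$. Then $b'_e=0$ when $\varphi_e\le\mu$, which gives (i). Also $\mathbb Eb''_e=\varphi_eh(\varphi_e)$, which gives (ii).

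By convexity and submodularity,

$$\sigma(b)-\sigma(b')\ge\mathbb E_\tau[g(S\cup U_\tau)-g(U_\tau)].$$

Fix $\tau$ and a weight $\nu:[q]\to[0,K]$. The vector $v=\mathbb E_y[\nu1_{S\setminus U_\tau}]$ vanishes on $U_\tau$, and its entries are at most $\min\{\mathbb E\nu,K\tau\}$. By (a), the quantity $\sigma(v+\lambda1_{U_\tau})-\lambda g(U_\tau)$ is the same for $\lambda=\mathbb E\nu$ and for $\lambda=K\tau$. Sublinearity therefore gives

$$\mathbb E_y\big[\nu\,(g(S\cup U_\tau)-g(U_\tau))\big]\ge\sigma(v+K\tau1_{U_\tau})-K\tau g(U_\tau).$$

Apply this first with $\nu=K=\varepsilon$. The first term on the right is then $\varepsilon\sigma(\min\{\varphi,\tau\})=\varepsilon\int_0^\tau g(U_t)\,dt$. Apply it next with $\nu=\omega-\varepsilon$ and $K=2$, and call the corresponding vector $v_\tau$. Add the two inequalities and average over $\tau$, whose density is $\varepsilon h(t)/(3t)$ for $t>\mu$. The right side of (iii) is thus at least

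$$\mathbb E_\tau\sigma(v_\tau+2\tau1_{U_\tau})+\int_0^1\varepsilon h(t)\Big(1-\frac{2+\varepsilon}{3}1_{t>\mu}\Big)\sigma(1_{U_t})\,dt.$$

All coefficients are nonnegative, so this is at least $\sigma$ of the same combination of vectors. That combination is

$$\mathbb E_\tau\big[v_\tau+\varepsilon\min\{\varphi,\tau\}-\varepsilon\tau1_{U_\tau}\big]=\mathbb E[\omega b''].\quad\blacksquare$$

The second lemma passes to a face with finer components, while nearly preserving $\sigma$ close to a given mean. It was suggested by the bound of [Razborov (1992)] on submodular complexity measures.

LEMMA 3: *Let $w$ be a random vector taking finitely many values in $[-1,1]^E$, with mean $\bar w$. Suppose that $0\in B$ and $\sigma(\bar w)=0$, and put $c=\mathbb E\sigma(w)$. Let $a>0$, and let $\ell$ be a positive integer with $a\ell\le1/4$. There is a random face $F$ of $B$ such that*

(i) *any $e,e'$ lie in the same component of $F$ with probability at most* $\exp(-\ell\,\mathbb E|w_e-w_{e'}|/2)$;

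(ii) *every $v$ with $\|v-\bar w\|_\infty\le a$ satisfies* $\sigma(v)-\mathbb E_F\sigma_F(v)\le3\sqrt{a\ell}\,(c+\sigma(v))$.

Proof. — Put $\beta=\sqrt{a/\ell}\ge2a$, and let $\Gamma$ be a uniformly shifted grid of step $\beta$ on the real line. By (a), $g$ vanishes on all the sets $U_t=\{\bar w>t\}$. Hence

$$F_0=\{x\in B\mid x(U_t)=0\ \ \forall t\in\Gamma\}$$

is a face containing $0$. Every $x\in F_0$ sums to zero on each *band* $U_t\setminus U_{t+\beta}$, $t\in\Gamma$. It follows that

$$|\bar w(x-x')|\le\tfrac12\beta\|x-x'\|_1\qquad\text{for }x,x'\in F_0.\tag{2.2}$$

Draw $S_1,\dots,S_\ell$ independently, each distributed as $\{w>t\}$ with $t$ uniform in $[-1,1]$. Then $\mathbb E1_{S_j}=(\bar w+1_E)/2$ and $\mathbb Eg(S_j)=c/2$. Let $F_j$ be the face of $F_{j-1}$ maximizing $x(S_j)$, and let $F=F_\ell$. Write $g_j$ for the submodular function of $F_j$. Each $x(S_j)$ is constant on $F$, and $S_j$ separates $e$ from $e'$ with probability $\mathbb E|w_e-w_{e'}|/2$. This proves (i).

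If $t$ is at distance at least $a$ from $\Gamma$, the set $\{v>t\}$ forms a chain with the sets $U_{t'}$, $t'\in\Gamma$. Then $g_0$ and $g$ agree on it. Since $g_0\ge0$ in all cases,

$$\mathbb E\sigma_{F_0}(v)\ge(1-2a/\beta)\,\sigma(v).\tag{2.3}$$

Now fix $\Gamma$ and a set $L$. By (c), choose $x^0\in F_0$ with $x^0(L)=g_0(L)$ and $\|x^0\|_1=2g_0(L)$. Then choose successively $x^j\in F_j$ with $\|x^j-x^{j-1}\|_1=2\lambda_j$, where

$$\lambda_j=g_{j-1}(S_j)-x^{j-1}(S_j)\le g(S_j)-x^{j-1}(S_j).$$

Put $c_j=c-\bar wx^j\ge0$. Given the earlier sets, $\lambda_j$ has mean at most $c_{j-1}/2$. By (2.2), $c_0\le c+\beta g_0(L)$ and $c_j\le c_{j-1}+\beta\lambda_j$. Hence $\mathbb Ec_j\le(1+\beta/2)^jc_0\le2c_0$. Step $j$ changes $x(L)$ by at most $\lambda_j$, so

$$g_0(L)-\mathbb Eg_\ell(L)\le\ell\,(c+\beta g_0(L)).$$

By subtracting a constant on each band, we can bring $v$ into $[0,2\beta]^E$ without changing $vx$ for $x\in F_0$. Integrating over the level sets of this vector yields

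$$\sigma_{F_0}(v)-\mathbb E\sigma_F(v)\le\ell\beta\,(2c+\sigma(v)).$$

Together with (2.3), and since $\ell\beta=a/\beta=\sqrt{a\ell}$, this proves (ii). ■

### 2.2. A Jensen inequality for signed averages

We identify functions on $\{\pm1\}^m$ with multilinear polynomials. A function $\psi_0$ with $\mathbb E\psi_0=1$ is called

- *$d$-local* if $\mathbb E[\psi_0h]\ge0$ for every $h\ge0$ depending on at most $d$ variables;
- *$d$-positive* if $\mathbb E[\psi_0h^2]\ge0$ for every $h$ of degree at most $d$.

The second property implies the first. Deleting the monomials of degree above $d$ preserves the first property, and deleting those above $2d$ preserves the second. In either case the remaining coefficients lie in $[-1,1]$.

Until theorem 8, fix $\varepsilon\in(0,1/2]$ and a $d$-local $\psi_0$ of degree at most $2d$ with coefficients in $[-1,1]$. Assume that $2\le d\le m\le q^\gamma$, where $\gamma>0$ is sufficiently small in terms of $\varepsilon$ alone. In particular $q\ge2^{1/\gamma}$ is large. The numerical estimates below use this without comment. Put

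$$\psi=\varepsilon+(1-\varepsilon)\psi_0,\qquad\rho=1-\varepsilon,\qquad N=q^{\gamma d},\qquad M=(m+1)^{2d}/\varepsilon\le q^{\varepsilon d/1000}.$$

Let $X=(X_i(y))_{i\in[m],\,y\in[q]}$ be an array of independent uniform signs. Let $Y$ be independent of $X$ and uniform in $[q]^m$. Put $X(Y)=(X_1(Y_1),\dots,X_m(Y_m))$. For $w:[q]^m\to R^E$, define

$$\bar w=\mathbb E_Yw(Y),\qquad\tilde w(X)=\mathbb E_Y[\psi(\rho X(Y))\,w(Y)].$$

Notice that $\mathbb E_X\tilde w=\bar w$. If $\psi$ were nonnegative, the next theorem would follow from Jensen's inequality.

THEOREM 4: *Let $B$ be a base polytope on at most $N$ elements, containing $0$ and of $\ell_1$-diameter at most $1$. For every $w:[q]^m\to[0,1]^E$,*

$$\mathbb E_X\sigma(\tilde w)\le(1+\varepsilon/2)\,\mathbb E_Y\sigma(w)+q^{-\varepsilon d/100}.$$

Proof. — Put $s=\lfloor d/2\rfloor$, $\mu=q^{-1/4}$, $\theta=\mu^{\varepsilon/3}$ and $\kappa=3q^{-1/32}$. We use an induction that conditions on a coordinate where $w$ is concentrated and passes to a face where it is spread out. The distinction between fixed and spread coordinates goes back to [Göös *et al.* (2016)].

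*Step 1: conditioning.* Fix at most $s$ variables of $\psi$, and divide the resulting function by its mean. That mean is at least $\varepsilon$. We obtain a *conditional* $\chi$ on the remaining index set $I$, with $|\chi|\le M$ on $[-1,1]^I$.

The coefficient of $\prod_{i\in H}z_i$ in $\chi$ has absolute value at most $(2/\varepsilon)^{|H|}$. Indeed, locality bounds it by $1$ when $|H|\le s$, and it is always at most $2^s/\varepsilon$. If fewer than $s$ variables were fixed, then for each $i\in I$,

$$\chi(z)=\sum_{\alpha=\pm1}\pi_\alpha(1+\alpha z_i)\,\chi_\alpha(z_{I\setminus i}),\tag{2.4}$$

where $\pi$ is a probability vector and $\chi_\alpha$ is the conditional with $z_i=\alpha$ also fixed.

*Step 2: the inductive statement.* For $w:[q]^I\to R^E$, define $\tilde w$ using $\chi$ in place of $\psi$, and put

$$\Delta(B,w)=\mathbb E\sigma_B(\tilde w)-\mathbb E\sigma_B(w),\qquad J(B,w)=\mathbb E\sigma_B(w)-\sigma_B(\bar w).$$

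Both quantities are invariant under translation of $B$. Over pairs $e,e'$ in a common component of $B$, let $\Lambda$ be the largest value of $|w_e(Y)-w_{e'}(Y)|$, and let $r\le\Lambda$ be the largest value of $\mathbb E|w_e-w_{e'}|$. Put

$$\eta_j=(1+3\kappa)^j-1,\qquad R_j=M(10m\sqrt\theta)^j.$$

We claim, for $j=0,\dots,s$, that

$$\Delta(B,w)\le\eta_jJ(B,w)+R_j\sqrt{\Lambda r}\tag{2.5}$$

whenever $\chi$ fixes at most $s-j$ variables and $B$ has at most $N$ elements and diameter at most $1$. The case $j=s$ implies the theorem, because $\eta_s\le\varepsilon/2$ and

$$R_s\le M(10m)^dq^{-\varepsilon d/72}\le q^{-\varepsilon d/100}.$$

Translate $B$ so that $0$ maximizes $\bar wx$ over $B$. Then $\sigma\ge0$, and $J:=J(B,w)$ equals $\mathbb E\sigma(w)$. In each component choose one element, and subtract its value from all values of $w(Y)$ on that component. This changes none of the quantities above. If $r=0$, then $w=0$ and the claim is trivial. Otherwise scale $w$ so that $\Lambda=1$. Now $|w_e|\le1$ and $\mathbb E|w_e|\le r$ for all $e$.

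For $j=0$ we have $\Delta(B,w)\le\mathbb E\|\tilde w\|_\infty\le Mr$, which suffices. Assume from now on that $j\ge1$ and that (2.5) holds for $j-1$.

*Step 3: the rare parts.* Write $w=w^+-w^-$ in positive and negative parts. By (a), $\sigma(w)=\sigma(w^+)+\sigma(-w^-)$.

Starting from $w^+$, treat each $i\in I$ in turn. Apply lemma 2 in the coordinate $Y_i$, for every value of the other coordinates. Set aside the piece $b''$ and continue with $b'$. Call the final remainder $v^+$. Do the same with $w^-$ and $-B$ to obtain $v^-$, and put $v=v^+-v^-$.

Consider a piece $\pm b''$ set aside at coordinate $i$. By (2.4), its signed average is a convex combination of the signed averages, with respect to $\chi_\alpha$, of the functions

$$b_\alpha(Y_{I\setminus i})=\pm\,\mathbb E_{Y_i}\big[(1+\rho\alpha X_i(Y_i))\,b''(Y)\big].$$

For fixed $X_i$, the parameters $(\Lambda,r)$ of $b_\alpha$ are at most $(2\theta,4r)$. The induction hypothesis gives

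$$\mathbb E\sigma(\tilde b_\alpha)\le(1+\eta_{j-1})\,\mathbb E\sigma(b_\alpha)+3R_{j-1}\sqrt{\theta r}.$$

The weights $1+\rho\alpha X_i(y)$ lie in $[\varepsilon,2]$ and have mean $1$ over $X_i$. By lemma 2 (iii), the mean of $\sigma(b_\alpha)$ over $X_i$ and $Y$ is therefore at most $\mathbb E[\sigma(\pm b)-\sigma(\pm b')]$. These differences are nonnegative, and they telescope to a sum of at most $J-\mathbb E\sigma(v)$. There are at most $2m$ pieces, so sublinearity gives

$$\Delta(B,w)\le\Delta(B,v)+\eta_{j-1}(J-\mathbb E\sigma(v))+6mR_{j-1}\sqrt{\theta r}.\tag{2.6}$$

*Step 4: concentration of the remainder.* Let $H\subseteq I$. Use lemma 2 (i) at the coordinates in $H$, and $b'\le b$ at the others. This shows that $v^\pm$ is at most $\mu^{-|H|}$ times the average of $w^\pm$ over $Y_H$. Consequently

$$\mathbb E\big[\,|v_e|\ \big|\ Y_H\big]\le\mu^{-|H|}r.$$

Now $\tilde v_e-\bar v_e$ is a polynomial in $X$ with no constant term. For each nonempty $H$ it has $q^{|H|}$ monomials $\prod_{i\in H}X_i(y_i)$, with coefficients of absolute value at most $r(2/(\varepsilon\mu q))^{|H|}$.

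The hypercontractive inequality states that $\|h\|_t^2\le\sum_S(t-1)^{|S|}\hat h(S)^2$ for $t\ge2$, where the $\hat h(S)$ are the coefficients of $h$ [O'Donnell (2014), chapter 9]. With $t=q^{1/8}$ it gives

$$\|\tilde v_e-\bar v_e\|_t^2\le r^2\big((1+4\varepsilon^{-2}q^{-3/8})^m-1\big)\le(a/2)^2,\qquad\text{where }a=rq^{-1/8}.$$

By Markov's inequality,

$$\Pr_X\big[\|\tilde v-\bar v\|_\infty>a\big]\le N2^{-q^{1/8}}\le\theta^s.\tag{2.7}$$

*Step 5: passing to a face.* Put $J'=J(B,v)$, and note that $J'\le\mathbb E\sigma(v)$. For the rest of this step, translate $B$ so that $0$ maximizes $\bar vx$. Apply lemma 3 to $v$ with

$$\ell=\big\lceil2\ln(N^2/\theta)/(\theta r)\big\rceil.$$

Since $1/\theta\le q^{1/24}$, we have $a\ell\le q^{-1/16}$ and so $3\sqrt{a\ell}\le\kappa$. The face $F$ is independent of $X$.

Outside the event in (2.7), lemma 3 (ii) applies to $\tilde v$. On that event we use $\sigma(\tilde v)-\sigma_F(\tilde v)\le\|\tilde v\|_\infty\le Mr$. Hence

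$$(1-\kappa)\,\mathbb E\sigma(\tilde v)\le\mathbb E\sigma_F(\tilde v)+\kappa J'+Mr\theta^s.$$

We next apply the induction hypothesis to $(F,v)$. The components of $F$ refine those of $B$. Each $v_e$ lies between $0$ and $w_e$, and $w$ vanishes somewhere in every component of $B$. So the new parameter $\Lambda$ is at most $1$. The new parameter $r$ is always at most $2r$. By lemma 3 (i), it exceeds $\theta r$ with probability at most $\theta$. Its mean is therefore at most $3\theta r$.

Moreover $\mathbb E_Y\sigma_F(v)\le J'$. Lemma 3 (ii), applied to $\bar v$, gives $\mathbb E_FJ(F,v)\le(1+\kappa)J'$. Altogether,

$$(1-\kappa)\,\mathbb E\sigma(\tilde v)\le(1+\kappa)(1+\eta_{j-1})J'+R_{j-1}\sqrt{3\theta r}+Mr\theta^s.$$

Since $\kappa\le1/3$, $m\ge2$ and $M\theta^s\le R_{j-1}\sqrt\theta$, it follows that

$$\Delta(B,v)\le\eta_jJ'+4mR_{j-1}\sqrt{\theta r}.$$

Substituting this in (2.6) proves (2.5). ■

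### 2.3. The slacks of the blocks

For a real function $A(X,Y)$, define

$$\mathcal L(A)=\mathbb E_{X,Y}[\psi(\rho X(Y))\,A(X,Y)].$$

Functionals of this kind were used by [Lee, Raghavendra and Steurer (2015)] and, with noise, by [Kothari and Lin (2026)]. If $A$ depends on $Y$ alone, then $\mathcal L(A)=\mathbb EA$.

The multipliers in (2.1) and the values of $g$ can be of any magnitude. The next theorem removes the normalization required in theorem 4.

THEOREM 5: *Let $B$ be any base polytope on at most $N$ elements. Let $y(X)\in B$ and $u(Y)\in R^E$, and suppose that $A(X,Y)=\sigma(u(Y))-u(Y)y(X)$ never exceeds $1$. Then $\mathcal L(A)\ge-\varepsilon$.*

Proof. — Translate $B$ so that $\mathbb Ey=0$, and put $\zeta=q^{-\varepsilon d/200}$. Up to a multiple of $1_E$, we can write $u(Y)=\sum_S\lambda_S(Y)1_S$, with positive coefficients, over a chain of fewer than $N$ sets. Then

$$A=\sum_S\lambda_S(Y)\big(g(S)-y(X)(S)\big).$$

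The terms are nonnegative. Their means over $X$ are $\lambda_Sg(S)$, and these sum to at most $1$. Discard the terms with $\lambda_Sg(S)<\zeta$. This changes $\mathcal L(A)$ by at most $MN\zeta$. In every remaining term,

$$g(S)-y(X)(S)\le1/\lambda_S\le g(S)/\zeta.$$

Put $g_{ee'}=\min\{g(S)\mid e\in S,\ e'\notin S\}$. Define the *scale* of $S$ as the largest $g_{ee'}$ with $e\in S$ and $e'\notin S$. There are at most $N^2$ scales. A nonnegative submodular function is subadditive under both unions and intersections. Since $S$ is a union of intersections of the minimizing sets, a set of scale $t$ satisfies $t\le g(S)\le N^2t$.

Fix a scale $t>0$, and let $\mathcal S$ be the family of sets of that scale in the remaining terms. Sum over those terms to define $w(Y)=t\sum_S\lambda_S(Y)1_S\in[0,1]^E$. On $\mathcal S$, both $g$ and the nonnegative submodular function $g-y(X)$ are at most $K=N^2t/\zeta$.

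Merge the elements that $\mathcal S$ does not separate. Each merged class has the form $S_1\setminus S_2$, where $S_1$ is an intersection and $S_2$ a union of at most $N$ members of $\mathcal S$. Subadditivity gives $|y(X)(S_1)|\le NK$ and $|y(X)(S_1\cap S_2)|\le2NK$. So the merged coordinates of $y(X)$ lie in $[-3NK,3NK]$.

Let $B'$ be the intersection of the merged polytope with this box. It contains $0$ and all the merged points $y(X)$, and its diameter is at most $6N^4t/\zeta$. Apply theorem 4 to $B'$, suitably scaled. The terms of scale $t$ contribute to $\mathcal L(A)$ at least

$$\frac1t\big(\mathbb E\sigma_B(w)-\mathbb E\sigma_{B'}(\tilde w)\big)\ge-\frac{\varepsilon}{2t}\,\mathbb E\sigma_B(w)-6N^4\zeta.$$

The numbers $\mathbb E\sigma_B(w)/t$ sum to at most $1$ over all scales. Therefore

$$\mathcal L(A)\ge-\varepsilon/2-6N^6\zeta-MN\zeta\ge-\varepsilon.\quad\blacksquare$$

Call $a(X)b(Y)$ a *product* if $a,b\ge0$. A parity slack becomes a short sum of products after a small shift. The proof extends the idea behind the compact optimality test of [Ventura and Eisenbrand (2003)] from tight cuts to cuts with few edges of a given join.

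LEMMA 6: *Let $A(X,Y)=\sigma_P(u(Y))-u(Y)y(X)$ be finite, where $P$ is a parity block with at most $n$ edges and $y(X)\in P$. For every positive integer $\ell$, the function $A+\ell^{-1}\mathbb E_XA$ is a sum of at most $(2n+2)^{\ell+2}$ products.*

Proof. — By linear programming duality, $A(\cdot,Y)$ is a nonnegative combination of the functions $y_e$ and $y(\delta(U))-1$, with $|U\cap T|$ odd. It suffices to find a short list of nonnegative functions of $X$ whose cone contains each of these, shifted by $1/\ell$ times its mean.

Begin the list with $1$ and the $y_e$, and put $\bar y=\mathbb Ey$. This already handles every $U$ with $\bar y(\delta(U))\ge\ell+1$.

Fix a convex combination of at most $n+1$ $T$-joins that is dominated by $\bar y$. For every other $U$, one of these joins, $K_0$, meets $\delta(U)$ in an odd set $F$ of at most $\ell$ edges. Orient $F$ out of $U$. There are at most $(n+1)(2n+1)^\ell$ possibilities for $K_0$ and the oriented $F$.

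Let $K$ be any $T$-join. The disjoint union of $K$ and $K_0$ splits into closed trails. Deleting $F$ from $K_0$ leaves trails, possibly without edges, that pair up the $2|F|$ ends of the edges of $F$. Since $|F|$ is odd, one such trail $W$ runs from a tail to a head. Choose $W$ using only $K$, $K_0$ and the oriented $F$.

The trail $W$ leaves $U$ once more than it enters, and it crosses $\delta(U)$ only on edges of $K$. Hence

$$|K\cap\delta(U)|-1=|(K\setminus W)\cap\delta(U)|+2\,|\{e\in K\mid W\text{ enters }U\text{ along }e\}|.$$

The right side is a nonnegative combination of $3n$ indicators. They record whether an edge belongs to $K\setminus W$, or belongs to $K$ and is used by $W$ in a given direction.

Finally, write each $y(X)$ as a convex combination of $T$-joins plus a nonnegative remainder. Add the averaged indicators and the coordinates of the remainder to the list. Its length is at most $1+2n+3n(n+1)(2n+1)^\ell\le(2n+2)^{\ell+2}$. ■

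For semidefinite slacks the argument is that of [Kothari and Lin (2026)]. We give the simple version needed for our functional. The *noise operator* $T_\rho$ averages a function over independent sign flips of probability $(1-\rho)/2$. It multiplies a monomial of degree $t$ by $\rho^t$.

LEMMA 7: *Suppose that $\psi_0$ is $d$-positive. Let $A(X,Y)=\operatorname{tr}(P(Y)Q(X))\le1$, where $P(Y)$ and $Q(X)$ are positive semidefinite of order at most $N$. Then $\mathcal L(A)\ge-\varepsilon$.*

Proof. — Restrict to the span of the ranges of the $Q(X)$. Change basis so that the identity has maximum determinant in their convex hull. Then $\operatorname{tr}P(Y)\le1$, and first-order optimality gives $\operatorname{tr}Q(X)\le N$. Since $T_\rho$ is self-adjoint,

$$\mathcal L(A)=\mathbb E\big[\psi(X(Y))\operatorname{tr}(P(Y)\,T_\rho Q(X))\big].$$

Put $\ell=\lceil d\log_2q\rceil$ and $\rho'=\rho^{1/\ell}$. Starting from $Q_0=Q$, define

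$$G_j=T_{\rho'}(Q_j^{1/2}),\qquad Q_{j+1}=T_{\rho'}Q_j-G_j^2.$$

The matrix $Q_{j+1}$ is a variance of $Q_j^{1/2}$. A random symmetric matrix with spectrum in $[0,\lambda]$ has variance between $0$ and $\lambda^2I/4$. So $0\preceq Q_j\preceq4^{-j}NI$, and

$$T_\rho Q=Q_\ell+\sum_{j<\ell}T_{\rho'}^{\,\ell-1-j}(G_j^2).$$

The first term contributes at least $-MNq^{-2d}$. Each other term is an average of squares $G^2$, where $G$ is $G_j$ with some variables negated.

Given $Y$, write $G=G'+G''$, where $G''$ collects the monomials containing more than $d$ of the variables $X_i(Y_i)$. The contribution of $\operatorname{tr}(PG'^2)$ is nonnegative, because $\psi$ is $d$-positive. In Frobenius norm,

$$|\operatorname{tr}(P(G^2-G'^2))|\le\|G''\|\,(\|G\|+\|G'\|),\qquad\mathbb E\|G'\|^2\le\mathbb E\|G\|^2\le N^2.$$

A monomial of degree $t$ falls in $G''$ with probability at most $(t/q)^d$. Hence

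$$\mathbb E\|G''\|^2\le N^2\max_te^{-2\varepsilon t/\ell}(t/q)^d\le N^2\big(d\ell/(\varepsilon q)\big)^d\le N^2q^{-d/2}.$$

By the Cauchy–Schwarz inequality, $\mathcal L(A)\ge-MNq^{-2d}-2\ell MN^2q^{-d/4}\ge-\varepsilon$. ■

### 2.4. The bound of a decomposition

An *instance of arity $k$* is a convex combination $p$ of functions $\{\pm1\}^m\to[0,1]$, each depending on at most $k$ variables. For $d\ge k$, its Sherali–Adams bound $SA_d(p)$ is the maximum of $\mathbb E[\psi_0p]$ over $d$-local $\psi_0$. Its sum-of-squares bound $SOS_d(p)$ is the maximum over $d$-positive $\psi_0$. Thus

$$\max p\le SOS_d(p)\le SA_d(p)\le1.$$

As in [Chan *et al.* (2016)], we plant $p$ in a larger set of variables. For $Y\in[q]^m$, the function $p_Y(X)=p(X(Y))$ is an instance on $mq$ variables with the same maximum as $p$.

THEOREM 8: *For every $k$ and every $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $p$ be an instance of arity $k$ on $m$ variables, with $\max\{k,2\}\le d\le m\le q^\gamma$. Then every decomposition for $\{p_Y\mid Y\in[q]^m\}$ of size at most $q^{\gamma d}$ satisfies*

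$$\max_YV(Q_{p_Y})\ge SOS_d(p)-\varepsilon.$$

*If it has no semidefinite block, it satisfies*

$$\max_YV(Q_{p_Y})\ge SA_d(p)-\varepsilon.$$

Proof. — It suffices to prove the statements with error $(k+5)\varepsilon$, for $\varepsilon\le1/2$. Let $\gamma_0$ be the constant of section 2.2. Put $\ell=\lceil1/\varepsilon\rceil$, $\gamma=\gamma_0/(2\ell+8)$ and $N_0=q^{\gamma d}\ge4$. Choose $\psi_0$ attaining the relevant hierarchy bound, truncated as in section 2.2.

Let $c=\max_YV(Q_{p_Y})$. We may assume that $c\le1$. Grouping the terms of (2.1) by kind gives

$$c-p(X(Y))=c_0(Y)+A_{\rm lin}+A_{\rm sub}+A_{\rm par}+A_{\rm sdp}.$$

All terms are nonnegative, and their sum is at most $1$. A face of a semidefinite cone is again a semidefinite cone. Placing these blocks on a diagonal, we obtain $\mathcal L(A_{\rm sdp})\ge-\varepsilon$ from lemma 7. In the second statement this term is absent.

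By linear programming duality and lemma 6, the function $c_0+A_{\rm lin}+A_{\rm par}+\ell^{-1}\mathbb E_XA_{\rm par}$ is a sum of at most $1+N_0+N_0(2N_0+2)^{\ell+2}$ products. A product $a(X)b(Y)$ is itself a submodular slack. Indeed, take the base polytope $\{(-t,t)\mid0\le t\le\max a\}$, the point $(-a,a)$ and the multiplier $(b,0)$.

By (b), it follows that

$$A=c_0+A_{\rm lin}+A_{\rm sub}+A_{\rm par}+\ell^{-1}\mathbb E_XA_{\rm par}$$

is the slack of a single base polytope on at most $(4N_0)^{\ell+4}\le q^{\gamma_0d}$ elements. Since $A\le2$, theorem 5 gives $\mathcal L(A)\ge-2\varepsilon$. Therefore

$$c\ge\mathcal L\big(p(X(Y))\big)-4\varepsilon=\mathbb E[\psi\,T_\rho p]-4\varepsilon.$$

For each constituent function $h$ of $p$, the function $T_\rho h-h+k\varepsilon$ is nonnegative and depends on at most $k$ variables. By locality,

$$\mathbb E[\psi\,T_\rho p]\ge\mathbb E[\psi p]-k\varepsilon\ge\mathbb E[\psi_0p]-(k+1)\varepsilon.\quad\blacksquare$$

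## 3. APPLICATION PROBLEMS

Theorem 8 allows all decompositions of a given size to be assessed at once. Unless stated otherwise, the decompositions below may combine all four kinds of blocks.

### 3.1. Constraint satisfaction problems

Fix a Boolean predicate of arity $k$. An instance is a convex combination of constraints, each applying the predicate to $k$ literals. For maximum cut, the constraints are $z_i\ne z_j$. A relaxation has *guarantee* $(c,s)$ if its bound is at most $c$ whenever $\max p\le s$.

On $n$ variables, $SA_d$ and $SOS_d$ are themselves decompositions of size $n^{O(d)}$. Conversely, at polynomial size the other blocks add essentially nothing to the guarantee.

COROLLARY 9: *Suppose that the $n$-variable problem has decompositions of size $n^{O(1)}$ with guarantee $(c,s)$. For every $\varepsilon>0$ there is a constant $d$ such that $SOS_d$ has guarantee $(c+\varepsilon,s)$. If the decompositions have no semidefinite blocks, the same is true of $SA_d$.*

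Proof. — Let the size be at most $n^C$ for large $n$, and take $d>\max\{k,2,C/\gamma\}$. Given $p$, add unused variables so that $m\ge d$. Apply theorem 8 with $q=\lfloor n/m\rfloor$ and $n$ large, fixing the surplus variables. ■

We shall use two known gaps. In each, $\varepsilon>0$ is arbitrary, $\alpha>0$ depends on $\varepsilon$, and $m$ is any sufficiently large integer.

- Some 3-satisfiability instance on $m$ variables has $\max p\le7/8+\varepsilon$ and $SOS_{\lfloor\alpha m\rfloor}(p)=1$ [Grigoriev (2001), Schoenebeck (2008)].
- Some maximum cut instance on $m$ nodes has $\max p\le1/2+\varepsilon$ and $SA_{\lfloor m^\alpha\rfloor}(p)\ge1-\varepsilon$ [Charikar, Makarychev and Makarychev (2009)].

COROLLARY 10: *For every $\varepsilon>0$ there is $\delta>0$ such that the following statements hold for all large $n$.*

(i) *Every decomposition of size at most $2^{n^\delta}$ for maximum 3-satisfiability on $n$ variables has bound at least $1-\varepsilon$ on some instance with $\max p\le7/8+\varepsilon$.*

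(ii) *Every decomposition of that size for maximum cut on $n$ nodes, without semidefinite blocks, has bound at least $1-\varepsilon$ on some instance with $\max p\le1/2+\varepsilon$.*

Proof. — Use the gaps above and theorem 8, each with error $\varepsilon/2$. Take $m=\lfloor n^{\gamma/2}\rfloor$ and $q=\lfloor n/m\rfloor$. Then $m\le q^\gamma$, $d=n^{\Omega(1)}$ and $q^{\gamma d}\ge2^d$. ■

### 3.2. The generalized assignment and resource constrained arborescence problems

For minimization problems, the definitions apply to the negated costs and yield lower bounds.

COROLLARY 11: *For each $n$ there is a generalized assignment problem with $O(n^3)$ jobs and agents, and with fixed job sizes and capacities, having the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, every decomposition of size at most $2^{n^\delta}$ has lower bound at most $\varepsilon$ on some nonnegative cost vector whose optimum is at least $1/8-\varepsilon$.*

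Proof. — Let $K=8\binom n3$ be the number of possible clauses. Introduce an agent of capacity $K$ for each literal, a job of size $K$ for each variable, and a job of size $1$ for each clause.

Let $p$ give weight $w_C$ to clause $C$. A variable job costs $0$ on its two literals and $1$ elsewhere. The job of clause $C$ costs $0$ on the literals of $C$ and $w_C$ elsewhere.

In a solution of cost less than $1$, each variable job fills one of its own literals. Declare that literal false. Every unsatisfied clause then pays its weight, so the optimum is at least $1-\max p$.

Conversely, given a truth assignment $\xi$, place the variable jobs on the false literals. Place each satisfied clause on its first true literal, and every other clause on the true literal of the first variable. This solution does not depend on $p$, and it costs $1-p(\xi)$. A decomposition for the assignment problem is therefore one for maximum 3-satisfiability, and corollary 10 (i) applies. ■

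Join a root to all agents and every agent to all jobs. The assignments become arborescences with a resource constraint at each agent. The same conclusion thus holds for the resource constrained arborescence problem.

Knapsack subproblems are included here, since their capacities are polynomial and dynamic programming turns them into small linear blocks. A subproblem that is itself a generalized assignment problem, as in one scheme discussed by Guignard and Kim, is not included.

### 3.3. The symmetric traveling salesman problem

Guignard and Kim proposed combining the 1-tree and 2-matching polytopes. The next statement covers that decomposition, together with any further blocks of our four kinds within the size limit. The costs need not satisfy the triangle inequality.

COROLLARY 12: *The conclusion of corollary 11 holds for the symmetric traveling salesman problem on a suitable number $O(n^4)$ of cities.*

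Proof. — Add a new variable $z_0$ as a fourth literal to each of the $K$ clauses. Apply the standard reduction from satisfiability to Hamiltonian circuits [Kleinberg and Tardos (2006), section 8.5]. It produces a digraph with a two-way path for each variable and a node for each clause. Its Hamiltonian circuits are exactly those that traverse the paths according to a truth assignment and visit each clause node by a detour from the path of one of its true literals. Splitting every node into three gives an undirected graph with corresponding circuits.

Give cost $w_C$ to the edge entering the node of $C$ from the path of $z_0$. Give cost $0$ to the other edges and cost $1$ to all nonadjacent pairs. Every tour then costs at least $1-\max p$. Given $\xi$, set $z_0$ true and use its detours exactly for the unsatisfied clauses. This tour can be chosen independently of $p$, and it costs $1-p(\xi)$. Apply corollary 10 (i). ■

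### 3.4. Branch and bound

Suppose that a decomposition for maximum 3-satisfiability is attached to every partial assignment $\pi$ of the $n$ variables. Its solutions are the assignments extending $\pi$. A branch and bound algorithm uses this decomposition at the node $\pi$. It may choose its branching variables in any way, with full knowledge of the instance.

COROLLARY 13: *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $n$. If all these decompositions have size at most $2^{n^\delta}$, some instance with $\max p\le7/8+\varepsilon$ has bound at least $1-\varepsilon$ at every node fixing at most $n^\delta$ variables. Every tree proving $\max p<1-\varepsilon$ for this instance therefore has at least $2^{n^\delta}$ leaves.*

Proof. — Take $\gamma$ from theorem 8 with error $\varepsilon/2$. Put $h=\lfloor n^{\gamma/4}\rfloor$, $m=h^2$ and $q=\lfloor n/m\rfloor$. Let $p$ be the average of $h$ disjoint copies of the gap instance on $h$ variables. Giving all copies the same values shows that $SOS_d(p)=1$ for some $d=\Omega(h)$. Each variable occurs in clauses of total weight at most $1/h$.

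Take $\delta=\gamma/8$. Suppose that every $p_Y$ has bound less than $1-\varepsilon$ at some node $\pi(Y)$ fixing at most $n^\delta$ variables. Form the product of the decompositions of all nodes fixing at most that many variables. In the factor of $\pi$, represent $\xi$ by the point of $\xi^\pi$, the assignment obtained by overwriting $\xi$ with $\pi$.

For each $\pi$ and each clause $C$, add a coordinate equal to $C(\xi)-C(\xi^\pi)$. Constrain it to be at most $1$ if $C$ contains a variable of $\pi$, and to be $0$ otherwise. Represent $p_Y$ by its objective in the factor $\pi(Y)$, plus the weighted sum of that factor's new coordinates.

This is a decomposition of size $2^{O(n^\delta\log n)}\le q^{\gamma d}$. Its bounds are at most $1-\varepsilon+n^\delta/h<1-\varepsilon/2$, contrary to theorem 8. ■

## 4. CONCLUSION

Implicit facets can make a decomposition exponentially smaller than any explicit formulation of the same strength. For Boolean constraint satisfaction with fixed blocks, they nevertheless bring no constant improvement in the worst-case guarantees attainable at polynomial size. This remains true however many matroid, polymatroid and matching subproblems are combined with semidefinite ones, and whatever auxiliary variables are copied between them.

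Several questions remain. Our exponent $n^\delta$ is smaller than the linear exponent that [Pelleriti and Pokutta (2026)] obtain for 3-satisfiability with linear and semidefinite blocks alone. Their results also cover metric traveling salesman problems, which ours do not. Finally, we have not treated subproblems that minimize a submodular function, nor base polytopes whose right-hand sides are multiplied by a variable.
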